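# The Price of Negation in an Extended ATMS

Claude

*Autonomous unpublished manuscript*

## Abstract

An extended assumption-based truth maintenance system (ATMS) accepts Horn justifications and disjunctions of assumptions, but no negative literals. The standard encoding supplies them by doubling the assumptions. We determine how many new assumptions are really needed. For encodings of polynomial length of a theory on $n$ assumptions, the worst case is $\Theta(n/\log n)$ with de Kleer's primitive disjunctions, and $\Theta(n/\log^2 n)$ with the complex disjunctions of Gunter, Ngair, Panangaden and Subramanian. More generally, disjunctions of total length $2^w n$ call for $\Theta(n/w)$ and $\Theta(n/w^2)$ new assumptions respectively, at every length from linear to quasi-polynomial. If only the justifications must be short, the answer is $(1+o(1))\log_2 n$. The lower bounds are unconditional, and they hold even if nothing but the nogoods has to be preserved. The main one comes from a theory of quadratic size whose nogoods cannot be recognized by a conjunction of fewer than $2^{n-o(n)}$ small monotone circuits.

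## 1 Introduction

This paper starts from two features of the ATMS studied by Gunter, Ngair, Panangaden and Subramanian [GNPS90]. They enlarge de Kleer's input language [dK86] with complex disjunctions such as *choose*$(\{A,B,C\},\{D,E,F\})$, which they process with a closure operator $\Phi$. For negation they refer to de Kleer's encoding. It gives an assumption $A$ a partner $\overline A$, together with *choose*$(\{A\},\{\overline A\})$ and $A,\overline A\Rightarrow\bot$. Derived nodes leave the lattice of environments unchanged, but each new assumption doubles it, so giving every assumption a partner squares its size.

Two questions follow. How many new assumptions does it take to express an arbitrary propositional theory? Do complex disjunctions reduce that number? We answer both up to constant factors.

We first show that a theory on $n$ assumptions can be encoded with disjunctions of total length $2^w n$ and only $O(n/w)$ new assumptions. With complex disjunctions, $O(n/w^2)$ suffice. The disjunctions work with unreliable estimates of how many assumptions hold, and the justifications reject the environments in which these estimates could mislead.

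We then show that both bounds are optimal. The difficulty is that justifications can evaluate any small monotone circuit without using new assumptions. The $\Phi$ operator writes the nogoods of an extended ATMS as a meet of the nogoods of basic ones. We exhibit a theory for which any such meet needs $2^{n-o(n)}$ terms, unless one of the terms is very large. Short disjunctions can produce that many terms only with the help of new assumptions. As a consequence, replacing complex disjunctions by primitive ones can force a superpolynomial increase in length.

Section 2 gives the definitions and the published results that we use. Section 3 constructs the encodings, and Section 4 proves the matching lower bounds. Section 5 treats disjunctions of unlimited length.

## 2 Mathematical Background

The connection between Horn propagation and monotone circuits is well known. Bessiere, Katsirelos, Narodytska and Walsh [BKNW09] used it to bound the size of constraint encodings, and Gwynne and Kullmann [GK14] applied it to parity constraints. Those results concern propagation alone, whereas an extended ATMS also reasons by cases. Trade-offs between the length of a CNF encoding and its number of auxiliary variables are known for parity [EKMS22]. There every auxiliary variable is counted, whereas here derived nodes are not. We know of no earlier lower bound on the number of new assumptions.

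Logarithms are to base 2. We order environments by inclusion, which reverses the order of [GNPS90], and we identify sets with their characteristic vectors. A *monotone circuit* has binary AND and OR gates and may use constants. Its size is its number of gates.

### Systems and encodings.

**Definition:** An *extended ATMS* has a finite set of nodes, some of which are *assumptions*, and two kinds of formulas.

- A *justification* is a Horn clause $X_1,\dots,X_k\Rightarrow Y$, where $Y$ is a node or $\bot$.
- A *disjunction* *choose*$(t_1,\dots,t_k)$, where each $t_i$ is a set of assumptions, asserts that all members of some $t_i$ hold. It is *primitive* if every $t_i$ is a singleton.

We say *type 1* when only primitive disjunctions are allowed, and *type 2* when all are allowed. The *length* of a set of formulas is its number of symbol occurrences. A set of assumptions, or *environment*, is *consistent* if it is true in some model of the formulas. Otherwise it is a *nogood*. □

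**Definition:** A *theory* on a set $\mathcal A$ of $n$ assumptions is a Boolean circuit $\varphi$ over $\mathcal A$, with negation allowed. Its size is written $|\varphi|$. Its *models* are the subsets of $\mathcal A$ that it accepts, and its *nogoods* are the subsets contained in no model.

An *encoding* of $\varphi$ is an extended ATMS with assumptions $\mathcal A\cup Z$ that has the same nogoods as $\varphi$ among the subsets of $\mathcal A$. The members of $Z$ are the *new assumptions*. The encoding is *exact* if its models, restricted to $\mathcal A$, are precisely the models of $\varphi$. □

Our constructions will be exact, and our lower bounds will apply to all encodings.

A theory can be padded with assumptions that it does not mention. Setting these to true turns an encoding of the padded theory into an encoding of the original. The type and the new assumptions stay the same, and the length does not increase. So we may round $n$ down when proving lower bounds.

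### Justifications as circuits.

A monotone circuit of size $s$ can be evaluated by justifications of length $O(s)$, with one derived node for each gate. The next lemma is a converse. Apart from the size bound, it restates the description of nogoods by $\Phi_T$ in Lemma 6 and Theorem 35 of [GNPS90].

**Lemma 1** *Suppose that the justifications of an extended ATMS have length $S$. Let $T$ be the set of minimal environments that satisfy all its disjunctions. There is a monotone circuit $H$ of size at most $S^2$ such that*
$$p\text{ is a nogood}\iff H(p\cup t)=1\text{ for every }t\in T.$$

**Proof:** Let $H(q)=1$ when the justifications derive $\bot$ from $q$. Forward chaining takes at most $S$ rounds, and each round takes at most $S$ gates. If $p$ is true in a model, the true assumptions of that model include some $t\in T$, so $H(p\cup t)=0$. Conversely, if $H(p\cup t)=0$, the nodes derivable from $p\cup t$ form a model of the justifications and the disjunctions. □

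### Three published results.

The first result is due to Impagliazzo, Matthews and Paturi [IMP12, Theorem 1.2].

**Theorem 2** *Let $C$ be a circuit of depth $D$ on $m$ variables, with at most $cm$ AND and OR gates of unbounded fan-in, where $c\ge2$. Then $\{0,1\}^m$ can be partitioned into at most $\mathrm{poly}(m)\,|C|\,2^{m(1-\mu)}$ subcubes on each of which $C$ is constant, where $\mu\ge 1/O(\log c+D\log D)^{D-1}$.*

The second is the spread lemma of Alweiss, Lovett, Wu and Zhang [ALWZ21], as sharpened by Rao and Tao. We use the statement in [BCW21, Theorem 3]. A family of $k$-sets is *$r$-spread* if every non-empty set $U$ lies in at most $r^{k-|U|}$ members. A *$\delta$-random* set contains each point independently with probability $\delta$.

**Theorem 3** *There is a constant $B$ with the following property. Let $k\ge2$, $0<\delta,\varepsilon\le1/2$ and $r\ge B\delta^{-1}\log(k/\varepsilon)$. Given an $r$-spread family of at least $r^k$ sets of size $k$, a $\delta$-random set contains a member of the family with probability greater than $1-\varepsilon$.*

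The third, due to Tardos [Tar88], is needed only in Section 5.

**Theorem 4** *There are $\gamma>0$ and monotone functions $f_r$ of $r$ variables that have circuits of polynomial size but, for large $r$, no monotone circuits of size less than $2^{r^\gamma}$.*

## 3 Encodings with Few Assumptions

If exactly $k$ assumptions of a block hold, then one of them is false precisely when at least $k$ of the others hold. This observation of Berkowitz [Ber82] lets justifications compute negation once the count is fixed.

Justifications can forbid a count that is too high. The expensive part is to forbid a count that is too low. Doing so with the classical monotone threshold formulas [KPPY84] loses powers of $\log w$. Lecomte and Ramakrishnan [LR26] have removed the corresponding loss for shallow majority circuits, but their circuits use negation, so they cannot serve as disjunctions. We instead let the justifications share the work.

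### Fixing a count.

Place a block of $L=2^h$ assumptions at the leaves of a complete binary tree. For a subset $q$ of the block and a vertex $\nu$, let $q_\nu$ be the part of $q$ below $\nu$.

**Definition:** An *estimator* on a set $Q$ is a monotone function $\mathcal P(Q)\to\{0,\dots,|Q|\}$. A *scheme* consists of an integer $k$ and, for each vertex $\nu$ other than the root, an estimator $E_\nu$ on the assumptions below $\nu$. The scheme *fits* $q$ if $|q|=k$ and $E_\nu(q_\nu)=|q_\nu|$ for every such $\nu$. □

Given $q$, we abbreviate $E_\nu(q_\nu)$ to $E_\nu$. Put $R_\nu=0$ at the root. If $\nu$ has children $\alpha,\beta$, put
$$R_\alpha=R_\nu+E_\beta,\qquad R_\beta=R_\nu+E_\alpha .$$
Thus $R_\nu$ estimates the number of true assumptions that are not below $\nu$, and it is a sum of at most one estimator from each level. Consider the following conditions.

S1. $|q_\nu|+R_\nu\ge k$ for every leaf $\nu$.

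S2. $|q|\le k$, and $E_\nu+R_\nu\le k$ for every $\nu$ other than the root.

S1 is preserved when $q$ grows, so disjunctions can assert it. The failure of S2 is also preserved when $q$ grows, so justifications can detect it.

**Lemma 5** *If a scheme fits $q$, then S1 and S2 hold. If S1 and S2 hold, then $|q|=k$, however inaccurate the estimators may be.*

**Proof:** If the scheme fits, all the inequalities are equalities. For the second claim put $t_\nu=k-R_\nu$. If $\nu$ has children $\alpha,\beta$, then S2 at $\alpha$ says that $E_\alpha+E_\beta\le t_\nu$. Hence
$$t_\alpha+t_\beta=2t_\nu-E_\alpha-E_\beta\ge t_\nu .$$
At the root $t_\nu=k$, so the sum of $t_\nu$ over the leaves is at least $k$. By S1, $|q_\nu|\ge t_\nu$ at each leaf. Therefore $|q|\ge k$, and S2 gives equality. □

**Example:** Take a block of two assumptions, with $k=1$ and estimators that are always right. Then S1 and S2 are de Kleer's disjunction and nogood for the pair $A,\overline A$. □

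### Random estimators.

By Lemma 5, estimators need only be right reasonably often. We build them from random formulas of the kind that O'Donnell and Wimmer [OW07] and Amano [Ama09] use to approximate majority. From now on $d\in\{1,2\}$ denotes the type. It enters the construction through the exponent in the next lemma.

**Lemma 6** *Let $u\ge1$ and $0\le s<\lambda$ be integers. There is a random disjunction of type $d$ and length $2^{O(u)}$, on $\lambda$ assumptions, whose probability $\pi_s(t)$ of being false at a set of size $t$ depends only on $t$ and satisfies*
$$\pi_s(s)\ge4^{-u-1},\qquad \pi_s(s+i)\le\pi_s(s)\exp\!\left(-\frac{u^d\,i}{2\lambda}\right)\quad(0\le i\le\lambda-s).$$

**Proof:** For $d=1$, take the disjunction of $u$ independent uniform draws from a list made of the $\lambda$ assumptions and $\lambda$ copies of *false*. Then $\pi_s(t)=(1-t/2\lambda)^u\ge2^{-u}$, and
$$\frac{\pi_s(s+i)}{\pi_s(s)}=\Big(1-\frac{i}{2\lambda-s}\Big)^u\le\exp(-ui/2\lambda).$$

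For $d=2$, form a term as the conjunction of $u$ independent draws from a list made of the $\lambda$ assumptions, $\lambda$ copies of *true* and $2\lambda$ copies of *false*. At a set of size $t$ the term is true with probability
$$\rho(t)=\big((\lambda+t)/4\lambda\big)^u\in[4^{-u},1/2].$$
Take the disjunction of $J=\lceil u/\rho(s)\rceil$ independent terms, so that $\pi_s(t)=(1-\rho(t))^J$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\pi_s(s)\ge4^{-u-1}$. Bernoulli's inequality gives $\rho(s+i)-\rho(s)\ge\rho(s)\,ui/2\lambda$, and so
$$\frac{\pi_s(s+i)}{\pi_s(s)}\le\exp\big(-J(\rho(s+i)-\rho(s))\big)\le\exp(-u^2i/2\lambda).$$
In both cases the constants can be simplified away, with the empty disjunction read as false. □

**Lemma 7** *Let $\lambda,u,m\ge1$ and $K\ge2$ be integers with $mu^d\ge4K\lambda$. There is a random estimator $E$ on $\lambda$ assumptions such that:*

1. *each condition $E(q)>s$ is a conjunction of disjunctions of type $d$, of total length at most $K\lambda\,2^{O(u)}$;*
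2. *for every $q$, $\Pr[E(q)=|q|]\ge(1-2e^{-K})/m$.*

**Proof:** For $0\le s<\lambda$, let $C_s$ be the conjunction of $\lceil K/\pi_s(s)\rceil$ independent disjunctions from Lemma 6. Choose a residue class modulo $m$ uniformly. Let $E(q)$ be the least $s$ in this class for which $C_s(q)$ is false, or $\lambda$ if there is none. This function is monotone.

1. For $s<\lambda$, the condition $E(q)>s$ is the conjunction of those $C_{s'}$ with $s'\le s$ in the class. For $s\ge\lambda$ it is false.

2. With probability $1/m$ the class contains $|q|$. Suppose that it does. If $|q|<\lambda$, then $C_{|q|}(q)$ is true with probability at most $e^{-K}$. For $i\ge1$, the formula $C_{|q|-im}(q)$ is false with probability at most $(K+1)e^{-2Ki}$. Since $K\ge2$, these probabilities sum to at most $2e^{-K}$. If none of these events occurs, then $E(q)=|q|$. □

We now distribute a budget $v$ over the levels of the tree. Most of it goes to the levels whose vertices have about $v^d$ leaves below them.

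**Lemma 8** *Let $v\ge2$ be a power of two and $L=2^h=v^{d+1}$. There is a list of $2^b$ schemes, with $1\le b=O(v)$, such that every subset of the block is fitted by one of them. For each scheme on the list, S1 is expressed by disjunctions of type $d$ and total length $2^{O(v)}$, and the failure of S2 is computed by a monotone circuit of size $2^{O(v)}$.*

**Proof:** Write $v^d=2^{j_0}$. For $0\le j<h$ put
$$i_j=|j-j_0|+2,\qquad u_j=\lceil v/i_j^2\rceil,\qquad K_j=2i_j,\qquad m_j=\lceil 8\,i_j^5\,2^{j-j_0}\rceil .$$
Then $m_ju_j^d\ge4K_j2^j$. At each vertex with $2^j$ leaves, independently draw an estimator from Lemma 7 with these parameters. Draw $k$ uniformly from $\{0,\dots,L\}$.

There are $v2^{j_0-j}$ vertices with $2^j$ leaves. So the probability $p$ that the scheme fits a given $q$ satisfies
$$\log\frac1p\le\log(L+1)+v\sum_j2^{j_0-j}\big(\log m_j+O(e^{-2i_j})\big).$$
For $j\ge j_0$ the summand is $O(i_j2^{-i_j})$. For $j<j_0$ we have $m_j=1$ as soon as $j_0-j$ exceeds an absolute constant, and then the summand is $O((2/e^2)^{i_j})$. The sum is therefore bounded by an absolute constant, and $p\ge p_0=2^{-O(v)}$.

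Take the least $b$ with $2^b\ge 2L/p_0$, and draw $2^b$ schemes independently. The probability that some $q$ is fitted by none of them is at most $2^Le^{-2L}<1$.

It remains to bound the lengths. At a leaf, S1 has the form $x+E_0+\dots+E_{h-1}\ge k$, where $x$ is an assumption and $E_j$ is an estimator on $2^j$ assumptions. This is equivalent to the conjunction of
$$(x>s)\vee(E_0>s_0)\vee\dots\vee(E_{h-1}>s_{h-1})$$
over all $s\in\{0,1\}$ and $0\le s_j\le2^j$ with $s+\sum s_j<k$. There are $2^{O(h^2)}$ such tuples.

Substitute the conjunctions of Lemma 7 and distribute. A disjunction of disjunctions of type $d$ again has type $d$. The total length, over all tuples and leaves, is at most
$$2^{O(h^2)}\prod_jK_j\,2^j\,2^{O(u_j)}=2^{O(v)},$$
because $\sum_ju_j=O(v+h)$ and $h=O(\log v)$.

Similarly, the failure of $E_\nu+R_\nu\le k$ is a disjunction, over $2^{O(h^2)}$ tuples, of conjunctions of conditions $E>s$. Finally, $|q|>k$ has a monotone circuit of size $O(L^2)$. □

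### The encoding.

**Theorem 9** *There is a constant $w_0$ such that, for $d\in\{1,2\}$ and $w_0\le w\le n^{1/5}$, every theory $\varphi$ on $n$ assumptions has an exact encoding of type $d$ with $O(n/w^d)$ new assumptions. Its disjunctions have length at most $2^wn$, and its justifications have length at most $2^wn+O(|\varphi|)$.*

**Proof:** Let $v\le w$ be a power of two, to be fixed below. Divide $\mathcal A$ into blocks of size $L=v^{d+1}$, completing the last block with new assumptions.

Give each block $b$ pairs of new assumptions $z,\overline z$, each with *choose*$(\{z\},\{\overline z\})$ and $z,\overline z\Rightarrow\bot$. In any model these pairs select exactly one scheme from the list in Lemma 8. For each block and each scheme, add the following formulas.

1. The disjunctions for S1. Extend each of them by $b$ singleton alternatives, namely the selector assumptions that are false when this scheme is selected.
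2. Justifications that derive $\bot$ when this scheme is selected and S2 fails.
3. For each assumption $x$ of the block, justifications that derive a node $x^*$ when this scheme is selected and at least $k$ other assumptions of the block hold.

By De Morgan's laws, $\neg\varphi$ is computed by a monotone circuit of size $O(|\varphi|)$ in the assumptions and their negations. Evaluate this circuit by justifications, with $x^*$ in place of $\neg x$, and let its output derive $\bot$.

Let $q$ be the set of true assumptions in a model. It satisfies the disjunctions and does not derive $\bot$. So in each block S1 and S2 hold for the selected scheme, and Lemma 5 fixes the count at $k$. Hence $x^*$ is derivable from $q$ exactly when $x\notin q$. The circuit for $\neg\varphi$ is therefore evaluated correctly, and $q\cap\mathcal A$ is a model of $\varphi$.

Conversely, given a model of $\varphi$, make the padding false, select a fitting scheme in each block, and close under the justifications. No assumption is a consequent, so the result is a model of the ATMS with the given restriction to $\mathcal A$.

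The blocks contribute length $2^{O(v)}n$. If $w_0$ is large enough, this is at most $2^wn$ for some $v=\Theta(w)$. The number of new assumptions is at most $2b\lceil n/L\rceil+L$, which is $O(n/v^d)$ because $v^{2d+1}\le n$. □

Any other proposition given by a circuit $\psi$ can be evaluated in the same way. Its node follows from $p\subseteq\mathcal A$ exactly when $\varphi\wedge p\models\psi$. So the members of its label that lie within $\mathcal A$ form the correct label for $\psi$.

## 4 A Theory That Needs Many Assumptions

By Lemma 1, the nogoods of an encoding are recognized by a conjunction of $|T|$ small monotone circuits. Explicit monotone lower bounds such as those of [HR00, CKR22], and the recent $2^{\Omega(\sqrt n)}$ bound of Sheshadri [She26], are too weak to help here. Even a bound of $2^{0.99n}$ would not suffice, because disjunctions of linear length can make $T$ that large without any new assumptions. We need the exponent $n-o(n)$.

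We obtain it by using a monotone lower bound as a decoding principle. In the theory below, any small monotone circuit that accepts all nogoods rejects a set of models that can be almost reconstructed from a few random blocks. Such a set must be small.

### Sparse and random inputs.

The next lemma is a standard application of Razborov's approximation method [Raz85], in the form developed by Harnik and Raz [HR00] and by Cavalar, Kumar and Rossman [CKR22]. We prove it with the parameters that we need.

**Lemma 10** *Let $\ell$ be a sufficiently large integer. Let $Y$ be a random subset of a finite set $V$, with $\Pr[U\subseteq Y]\le\ell^{-5|U|}$ whenever $|U|\le2\ell$. If a monotone circuit $G$ of size at most $2^\ell$ always accepts $Y$, then it rejects a $(1/\ell)$-random set $I\subseteq V$ with probability at most $1/\ell$.*

**Proof:** Put $r=\ell^4$ and $\varepsilon=2^{-\ell^2}$. Say that a family of sets *accepts* the supersets of its members. Call it *thin* if it has at most $r^k$ members of each size $k$. We attach to every gate a thin family of sets of size at most $\ell$.

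Inputs and constants are represented exactly. At an OR gate take the union of the two incoming families, and at an AND gate take all pairwise unions of their members. This gives at most $4r^{2\ell}$ sets, each of size at most $2\ell$.

Suppose that more than $r^k$ of them have size $k$. Choose a maximal set $U$ that lies in more than $r^{k-|U|}$ of these. The empty set qualifies, and necessarily $|U|<k$. Deleting $U$ from the $k$-sets that contain it leaves an $r$-spread family of more than $r^{k-|U|}$ sets. By Theorem 3, $I$ contains one of them with probability greater than $1-\varepsilon$. (If they are singletons, use $(1-1/\ell)^r<\varepsilon$.)

Replace all members that contain $U$ by $U$ itself. This reduces the number of members and loses no accepted set. It makes $I$ newly accepted with probability less than $\varepsilon$. After at most $4r^{2\ell}$ replacements the family is thin.

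Now delete the members of size greater than $\ell$. This makes $Y$ newly rejected with probability at most $\sum_{k>\ell}r^k\ell^{-5k}\le\ell^{-\ell}$.

By induction over the gates, the output family can reject a set that $G$ accepts only if some deletion newly rejects that set. Likewise, it can accept a set that $G$ rejects only if some replacement newly accepts that set. So it accepts $Y$ with probability at least $1-2^\ell\ell^{-\ell}>1/2$.

A thin family of non-empty sets of size at most $\ell$ accepts $Y$ with probability at most $\sum_{k\ge1}\ell^{-k}<1/2$. Hence the output family contains the empty set and accepts everything. It follows that
$$\Pr[G(I)=0]\le2^\ell\cdot4\ell^{8\ell}\cdot2^{-\ell^2}\le1/\ell .\qquad\square$$

### The theory.

Let $n$ be a large power of two, and put
$$g=\big\lfloor\tfrac15\sqrt{\log n}\big\rfloor,\qquad \ell=2^g,\qquad W=\ell/2,\qquad N=n/W=2^s .$$
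Note that $\ell$ grows faster than every power of $\log n$. Also, $5g(g+1)\le s/4$ for large $n$.

Divide $\mathcal A$ into blocks $\mathcal A_x$ of size $W$, indexed by $x\in\mathbb F_2^s$. For $y\subseteq\mathcal A$, regard $y_x=y\cap\mathcal A_x$ both as a set and as a vector in $\mathbb F_2^W$.

**Definition:** The *profile* of $y$ consists of the sizes $|y_x|$ for all $x$, together with the vectors
$$\sum_xP(x)\,y_x\in\mathbb F_2^W$$
for all multilinear monomials $P$ of degree at most $s/4$. Fix a most frequent profile. Let $M$ be the set of all $y$ with that profile, and let $\varphi_n$ be the theory that checks it. □

Thus $\varphi_n$ consists of cardinality constraints and Reed–Muller parity checks.

**Lemma 11** *We have $|\varphi_n|=O(n^2)$ and $\log|M|\ge n-(2g+1)n/\ell$.*

**Proof:** By Hoeffding's inequality there are at most $Ne^{-s/8}\le N/\ell$ monomials. So there are at most $n/\ell$ binary parity checks, each on at most $N$ assumptions. These and the cardinality constraints take $O(n^2)$ gates. The number of profiles is at most $(W+1)^N2^{n/\ell}\le2^{(2g+1)n/\ell}$. □

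**Theorem 12** *Let $H$ be a monotone circuit over $\mathcal A$, of size less than $2^{\ell/2}$, that accepts every nogood of $\varphi_n$. Then $H$ rejects at most $2^{2n/\ell}$ members of $M$.*

**Proof:** Let $M_H$ be the set of rejected members of $M$, and assume that it is non-empty. Fix $y\in M_H$ and $j\in\mathbb F_2^s$, and put $V=\mathbb F_2^s\setminus\{j\}$. For $I\subseteq V$ and $\sigma\subseteq\mathcal A_j$ define
$$y[I,\sigma]=\sigma\cup\bigcup_{x\in I}y_x,\qquad G(I)=\bigwedge_{\sigma\ne y_j,\ |\sigma|=|y_j|}H\big(y[I,\sigma]\big).$$
Each input of each copy of $H$ is a constant or a variable "$x\in I$". So $G$ is a monotone circuit over $V$, of size at most $2^W2^{\ell/2}=2^\ell$.

Choose $5g$ independent uniform multilinear polynomials of degree at most $g+1$ on $\mathbb F_2^s$, each conditioned to take the value 1 at $j$. Let $P$ be their product, which has degree at most $s/4$. Let $Y=\{x\in V\mid P(x)=1\}$.

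The dual of the Reed–Muller code of order $g+1$ has minimum distance $2^{g+2}=4\ell$ [MS77, Chapter 13]. So before conditioning, each polynomial takes independent uniform values on any $2\ell+1$ points. Therefore
$$\Pr[U\subseteq Y]=2^{-5g|U|}=\ell^{-5|U|}\qquad(U\subseteq V,\ |U|\le2\ell).$$

We claim that $G(Y)=1$ always. Suppose that $y[Y,\sigma]\subseteq y'\in M$ for some $\sigma$ occurring in the conjunction. The block sizes force $y'_j=\sigma$, and $y'_x=y_x$ for all $x\in Y$. But then
$$\sum_xP(x)\,(y'_x-y_x)=\sigma-y_j\ne0,$$
although $y$ and $y'$ have the same profile. So each $y[Y,\sigma]$ is a nogood, and $H$ accepts it. This proves the claim.

By Lemma 10, $G$ rejects a $(1/\ell)$-random subset of $V$ with probability at most $1/\ell$.

For $j\notin I$, call $j$ *ambiguous* for $(y,I)$ if some $y'\in M_H$ agrees with $y$ on the blocks in $I$ but not on block $j$. In that case $y[I,y'_j]\subseteq y'$, and monotonicity of $H$ gives $G(I)=0$. So for every fixed $y$ and $j$, a $(1/\ell)$-random set $I\subseteq\mathbb F_2^s$ makes $j$ ambiguous with probability at most $1/\ell$.

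Now let $y$ be uniform in $M_H$. Fix $I$, and write $y_I$ for the blocks of $y$ in $I$. Whether $j$ is ambiguous depends only on $y_I$. If it is not, then $y_I$ determines $y_j$. By subadditivity of entropy,
$$\log|M_H|\le\mathrm{Ent}(y_I)+\sum_{j\notin I}\mathrm{Ent}(y_j\mid y_I)\le W|I|+W\sum_{j\notin I}\Pr_y[j\text{ is ambiguous}].$$
Averaging over $I$ gives $\log|M_H|\le WN/\ell+WN/\ell=2n/\ell$. □

**Corollary 13** *If a conjunction of monotone circuits, each of size less than $2^{\ell/2}$, accepts exactly the nogoods of $\varphi_n$, then it has at least $2^{\,n-(2g+3)n/\ell}$ conjuncts.*

**Proof:** Every conjunct accepts all the nogoods, and every member of $M$ is rejected by some conjunct. Apply Theorem 12 and Lemma 11. □

The leading term of the exponent is the best possible, since every monotone function is a conjunction of at most $2^n$ clauses.

### The trade-off.

For $n$ that is not a power of two, define $\varphi_n$ by padding from the preceding power of two. The formula for $\ell$ gives the same value for both numbers.

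**Theorem 14** *There is $c>0$ such that the following holds for all large $n$, for $d\in\{1,2\}$ and for $1\le w\le\ell^{1/3}$. Suppose that an encoding of $\varphi_n$ of type $d$ has disjunctions of length at most $2^wn$ and justifications of length at most $2^{\ell/5}$. Then it has at least $cn/w^d$ new assumptions.*

**Proof:** Removing the padding changes $n$ by a factor of at most two, which affects only the constants below. So let $n$ be a power of two. Let $a$ be the number of new assumptions. We may assume that $a\le n$.

Take $H$ and $T$ from Lemma 1. The circuits $p\mapsto H(p\cup t)$, for $t\in T$, have size at most $2^{2\ell/5}$. Their conjunction accepts exactly the nogoods of $\varphi_n$. By Corollary 13,
$$\log|T|\ge n-(2g+3)n/\ell. \tag{1}$$

The conjunction of all the disjunctions is a circuit of depth $d+1$, with $O(2^wn)$ gates and wires, on $n+a$ variables. A subcube on which it is true contains at most one member of $T$, namely the bottom of that subcube. By Theorem 2 there is an absolute constant $c_1>0$ with
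$$\log|T|\le n+a-c_1n/w^d+O(w+\log n). \tag{2}$$

Since $w^d\le\ell^{2/3}$, both $(2g+3)n/\ell$ and $w+\log n$ are $o(n/w^d)$, uniformly in $w$. Comparing (1) and (2) gives $a\ge c_1n/(2w^d)$ for large $n$. □

Theorems 9 and 14 match throughout the range $w_0\le w\le\ell^{1/3}$. We record two cases.

**Corollary 15**

1. *For theories of polynomial size and encodings of polynomial length, the worst-case number of new assumptions is $\Theta(n/\log n)$ with primitive disjunctions, and $\Theta(n/\log^2n)$ with complex disjunctions.*
2. *The theory $\varphi_n$ has an encoding of polynomial length with complex disjunctions and $O(n/\log^2n)$ new assumptions. Every encoding with primitive disjunctions and $O(n/\log^2n)$ new assumptions has length $n^{\Omega(\log n)}$, and length $n^{O(\log n)}$ can be attained.*

**Proof:** 1. Take $w=\Theta(\log n)$ in both theorems.

2. The two encodings come from Theorem 9, with $w=\log n$ and $w=\log^2n$ respectively. Suppose that a primitive encoding has at most $Cn/\log^2n$ new assumptions. Theorem 14 with $w=(c/2C)\log^2n$ shows that its length exceeds $\min(2^wn,2^{\ell/5})=n^{\Omega(\log n)}$. □

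## 5 Disjunctions of Unlimited Length

One might hope to dispense with new assumptions altogether by adopting a still richer notation for disjunctions. To test this, we allow an arbitrary monotone condition on the assumptions at no cost. Logarithmically many new assumptions are then sufficient, and they remain necessary.

The upper bound combines the code of Berger [Ber61] with Berkowitz's observation. The lower bound uses the minimax argument familiar from hard-core distributions [Imp95].

**Theorem 16** *Allow disjunctions of any length.*

1. *Every theory $\varphi$ on $n$ assumptions has an exact encoding with $\lceil\log(n+1)\rceil$ new assumptions and justifications of length $O(n^3+|\varphi|)$.*
2. *There are theories of polynomial size for which every encoding with justifications of length at most $n^{\log n}$ has at least $\log n-O(\log\log n)$ new assumptions.*

**Proof:** 1. Give weight 1 to each member of $\mathcal A$, and weights $1,2,4,\dots$ to the new assumptions. Every subset of $\mathcal A$ can be completed by new assumptions to weight exactly $n$. Let the disjunctions require weight at least $n$, and let weight greater than $n$ derive $\bot$. For $x\in\mathcal A$, derive $x^*$ when the true assumptions other than $x$ have weight at least $n$. Each of these thresholds has a monotone circuit of size $O(n^2)$, by dynamic programming. Finish as in Theorem 9.

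2. Take $f=f_r$ from Theorem 4, with $r=\lceil(\log n)^{3/\gamma}\rceil$. Its monotone circuits have size at least $2^{\log^3n}$. Below, $x$ always denotes a maximal false set of $f$, and $y$ a minimal true set.

Use $m=\lfloor n/(r+1)\rfloor$ blocks, each made of $r$ assumptions and a flag, and pad to $n$. A model has in each block either some $x$ with the flag or some $y$ without it. This can be checked by a circuit of polynomial size. The models form an antichain, because no $y$ is contained in any $x$.

Consider an encoding of the unpadded theory with $a$ new assumptions. We may assume that $2^a\le m$. With $H$ and $T$ as in Lemma 1, put
$$\Psi(q)=\sum_{z\subseteq Z}H(q\cup z)\qquad(q\subseteq\mathcal A).$$

Let $q$ be a model, and choose $t\in T$ with $H(q\cup t)=0$. Then $q\cup(t\cap\mathcal A)$ is consistent, so $t\cap\mathcal A\subseteq q$ by the antichain property. For $\xi\in\mathcal A\setminus q$, the set $q\cup\{\xi\}$ is a nogood. So adding $\xi$ changes the summand for $z=t\cap Z$ from 0 to 1, and
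$$\Psi(q\cup\{\xi\})\ge\Psi(q)+1. \tag{3}$$

We claim that there is a distribution on pairs $(x,y)$ such that
$$\mathbb E\,[G(y)-G(x)]\le1/m \tag{4}$$
for every monotone circuit $G$ of size at most $n^{2\log n}$. Otherwise, the minimax theorem gives a random circuit $G$ of that size with $\mathbb E\,G(y)-\mathbb E\,G(x)>1/m$ for every pair. By Hoeffding's inequality and a union bound, some threshold of $O(rm^2)$ samples of $G$ accepts every $y$ and rejects every $x$. This is a monotone circuit of size $n^{O(\log n)}$ for $f$, a contradiction.

Draw one pair from this distribution for each block, independently. Let $q_i$ be the model that uses $x$ with the flag in the first $i$ blocks, and $y$ without the flag in the rest. To pass from $q_{i-1}$ to $q_i$, first add the $i$th flag. By (3), this raises $\Psi$ by at least 1.

Then replace $y$ by $x$ in block $i$. With the other blocks fixed, (4) applies to each of the $2^a$ summands of $\Psi$. So the replacement lowers the expectation of $\Psi$ by at most $2^a/m$. Summing over $i$ gives
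$$2^a\ge\mathbb E\,\Psi(q_m)-\mathbb E\,\Psi(q_0)\ge m-2^a .$$
Hence $a\ge\log m-1=\log n-O(\log\log n)$. □

## 6 Conclusions

We have determined how many assumptions an extended ATMS must add in order to simulate negation. Doubling is optimal up to a constant factor when the disjunctions have linear length. At polynomial length, primitive disjunctions save a factor of $\log n$ and complex disjunctions save a factor of $\log^2n$. So the complex disjunctions of [GNPS90] are provably more succinct than primitive ones, even in the presence of arbitrary short justifications. A single weighted counting condition brings the number of new assumptions down to about $\log n$, and no monotone condition does asymptotically better.

The results bound the number of assumptions and the length of the input. They do not bound the sizes of the labels that arise in a run. Theorem 14 also stops at $w=2^{\Theta(\sqrt{\log n})}$, a limit imposed by the Reed–Muller parameters. We do not know whether the same trade-off holds when $w$ is a small power of $n$.

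## References

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, **194**:795–815, 2021.

[Ama09] K. Amano. Bounds on the size of small depth circuits for approximating majority. *Proc. of ICALP*, 2009.

[BCW21] T. Bell, S. Chueluecha, and L. Warnke. Note on sunflowers. *Discrete Mathematics*, **344**, 2021. arXiv:2009.09327.

[Ber61] J. M. Berger. A note on error detection codes for asymmetric channels. *Information and Control*, **4**:68–73, 1961.

[Ber82] S. J. Berkowitz. *On Some Relationships between Monotone and Non-monotone Circuit Complexity*. Technical report, University of Toronto, 1982.

[BKNW09] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. *Proc. of IJCAI*, 2009.

[CKR22] B. P. Cavalar, M. Kumar, and B. Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica*, **84**, 2022.

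[dK86] J. de Kleer. Extending the ATMS. *Artificial Intelligence*, **28**:163–196, 1986.

[EKMS22] G. Emdin, A. S. Kulikov, I. Mihajlin, and N. Slezkin. CNF encodings of parity. *Proc. of MFCS*, 2022.

[GK14] M. Gwynne and O. Kullmann. On SAT representations of XOR constraints. *Proc. of LATA*, 2014.

[GNPS90] C. A. Gunter, T.-H. Ngair, P. Panangaden, and D. Subramanian. *The Common Order-Theoretic Structure of Version Spaces and ATMS's*. Technical Report MS-CIS-90-86, University of Pennsylvania, 1990.

[HR00] D. Harnik and R. Raz. Higher lower bounds on monotone size. *Proc. of STOC*, 2000.

[Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *Proc. of FOCS*, 1995.

[IMP12] R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for $\mathrm{AC}^0$. *Proc. of SODA*, 2012. arXiv:1107.3127.

[KPPY84] M. Klawe, W. J. Paul, N. Pippenger, and M. Yannakakis. On monotone formulae with restricted depth. *Proc. of STOC*, 1984.

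[LR26] V. Lecomte and P. Ramakrishnan. Optimal shallow circuits for majority. arXiv:2609.34029, 2026.

[MS77] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[OW07] R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. *Proc. of ICALP*, 2007.

[Raz85] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, **281**:798–801, 1985.

[She26] K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.

[Tar88] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, **8**:141–142, 1988.
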